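\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\yd}{y^\delta}
\newcommand{\xdag}{x^\dagger}
\newcommand{\xad}{x_{\alpha}^\delta}
\newcommand{\xn}{x^{(n)}}
\newcommand{\zn}{z^{(n)}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\IN}{\mathbb{N}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\no}[2]{\|#1\|_{\ell^{#2}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{xmpl}{Example}

\title[Sparsity characterizes the linear rate]{Tikhonov regularization with an $\ell^0$-term and a convex penalty: sparsity characterizes the linear $\ell^1$-convergence rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

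\begin{abstract}
We study Tikhonov regularization of equations $Ax=y$, where $A$ maps $\ell^2$ into a Banach space, the misfit is $\frac1q\|Ax-\yd\|^q$, and the penalty is the sum of the $\ell^0$-term and a stabilizing convex functional $\R$. For sparse solutions and injective $A$, Wang, Lu, Hofmann and Cheng obtained the $\ell^1$-rate $\OO(\delta)$ under two source conditions. We remove both conditions and show that the support is recovered exactly. For Hilbert data spaces, the choice $\alpha=c\delta^q$ with $c>1/q$ attains an asymptotically optimal error constant. For compact $A$ and $\R$ finite on $\ell^1$ the result is sharp: the linear rate fails if $c<1/q$, and it fails for every non-sparse solution under every parameter choice. If $\R$ is a multiple of $\|\cdot\|_{\ell^p}^p$, $1\le p\le2$, linear convergence to the set of penalty-minimizing solutions holds for all bounded linear operators, without any injectivity. An extension to nonlinear equations is included.
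\end{abstract}

\maketitle

\section{Introduction}\label{se1}

Penalties that favour few non-zero coefficients are a standard tool for ill-posed problems. For the $\ell^1$-norm \cite{DDD04} there is a detailed theory of convergence rates (see, e.g., \cite{BFH13,FG18,GHS11,Lorenz08}), and parts of it extend to non-convex penalties \cite{BL09,Gra10}. The number of non-zero coefficients by itself does not in general stabilize the problem. It was therefore combined with a squared $\ell^2$-norm in \cite{WLMC13}, and with a general convex functional by Wang, Lu, Hofmann and Cheng \cite{WLHC19}. We investigate exactly when this method converges at a linear rate.

Let $A$ be a bounded linear operator from the real space $\ell^2$, with unit vectors $e^{(i)}$, to a real Banach space $Y$. We write $\supp x=\{i:x_i\ne0\}$ and $\no{x}{0}=|\supp x|$, and we call $x$ \emph{sparse}, or $x\in\ell^0$, if this number is finite. A solution $\xdag$ of $Ax=y$ is to be recovered from data with $\|\yd-y\|\le\delta$. For $1<q<\infty$ and $\alpha>0$, the regularized solutions $\xad$ are the global minimizers of
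\begin{equation}\label{eq:Tik}
\Phi_\alpha^\delta(x):=\frac1q\|Ax-\yd\|^q+\alpha\,\Omega(x),\qquad \Omega(x):=\no{x}{0}+\R(x),
\end{equation}
where $\R$ is convex and stabilizing. By the \emph{linear rate} we mean that $\no{\xad-\xdag}{1}=\OO(\delta)$ as $\delta\to0$, uniformly over the admissible data and the minimizers.

The main result of \cite{WLHC19}, Theorem~1 there, gives the linear rate for injective $A$ and sparse $\xdag$, with $\alpha\sim\delta^{q-1}$ or the sequential discrepancy principle, provided that
\begin{gather}
e^{(i)}\in\Range(A^*)\quad\text{for all }i\in\IN,\label{eq:sc1}\\
\partial\R(\xdag)\cap\Range(A^*)\neq\emptyset.\label{eq:sc2}
\end{gather}
Without \eqref{eq:sc2} only a sublinear rate is obtained \cite[Theorem~2]{WLHC19}, and rates without \eqref{eq:sc1} are left open \cite[Remark~3]{WLHC19}. Section~5.2 of that paper also raises the question whether $\xad$ can be confined to the support of $\xdag$, which would justify the choice $\alpha\sim\delta^q$ of Cheng and Yamamoto \cite{CY00}.

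Several results on related methods avoid source conditions. The closest is due to Grasmair \cite{Gra10}. He proves a linear $\ell^2$-rate under the classical a priori choice for \emph{separable} penalties with infinite slope at zero, when the penalty-minimizing solution is unique and sparse and $A$ is injective on its support. For separable $\R$, the fact that \eqref{eq:sc1} is dispensable should thus be credited to him. Flemming and Gerth \cite{FG18} show that injectivity and weak*-to-weak continuity suffice for the linear rate of $\ell^1$-regularization at sparse solutions. For the pure $\ell^0$-penalty, Plato and Hofmann \cite{PH25} obtain the linear rate with $\alpha=\delta^q$, as well as rates for non-sparse solutions, when $\|Ax\|$ is equivalent to an $\ell^a$-norm of $x$; this excludes compact operators. For matrices with an incoherence or restricted isometry property, $\R=0$ and $q=2$, Jiao, Jin and Lu \cite[Theorem~2.1]{JJL15} prove exact support recovery for $\alpha$ in an interval with left endpoint $\delta^2/2$. Their counting argument reappears in Lemma~\ref{lem:supp} below.

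Our aim is to treat general $\R$ and to find conditions that are also necessary. We prove the following.
\begin{itemize}
\item Both \eqref{eq:sc1} and \eqref{eq:sc2} can be dropped, and $\R$ need be neither separable nor subdifferentiable. The sequential discrepancy principle and the choice $\alpha=c\delta^q$, $c>1/q$, recover the support and give the linear rate. If $Y$ is a Hilbert space, the latter choice has the optimal error constant (Theorem~\ref{thm:main}).
\item For $\R$ finite on $\ell^1$, the bound $1/q$ is sharp if and only if $\inf_i\|Ae^{(i)}\|=0$, hence for all compact injective operators (Theorem~\ref{thm:threshold}).
\item For such $\R$, sparsity is necessary for the linear rate if $A$ is compact or $Y$ is a Hilbert space. Moreover, for each non-sparse solution there is a compact injective operator for which no parameter choice gives convergence (Theorem~\ref{thm:converse}).
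\item For $\R=\frac\eta p\|\cdot\|_{\ell^p}^p$, neither uniqueness nor injectivity is needed, not even on the support (Theorem~\ref{thm:noninj}).
\end{itemize}

Section~\ref{se2} contains the assumptions and the identification of the support. The rates and their converses are proved in Section~\ref{se3}. Section~\ref{se4} deals with $\ell^p$-penalties, and Section~\ref{se5} with a diagonal example, nonlinear equations and the limits of the results.

\section{A support identification approach}\label{se2}

Our standing hypotheses are the following.

\begin{assumption}\label{ass:basic}
\begin{itemize}\item[]
\item[(a)] The bounded linear operator $A:\ell^2\to Y$ is injective.
\item[(b)] We have $y=A\xdag$ with $0\ne\xdag\in\ell^0$ and $\R(\xdag)<\infty$.
\item[(c)] The functional $\R:\ell^2\to[0,\infty]$ is proper, convex and lower semi-continuous, and its sublevel sets are bounded in $\ell^2$.
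\end{itemize}
\end{assumption}

These are among the hypotheses of \cite[Theorem~1]{WLHC19}. For sparse $x$ let $\Sigma(x)$ be the span of $\{e^{(i)}:i\in\supp x\}$. We abbreviate $I:=\supp\xdag$ and $\Sigma:=\Sigma(\xdag)$. The modulus of injectivity $j:=\min\{\|Ah\|:h\in\Sigma,\ \no h1=1\}$ is positive, and
\begin{equation}\label{eq:stab}
\no{x-\xdag}1\le\frac1j\,\|A(x-\xdag)\|\qquad\text{for all }x\in\Sigma.
\end{equation}
The largest admissible a priori parameters will be governed by
\[
L:=\sup_{x\in\Sigma\setminus\{\xdag\}}\frac{\max\{\R(\xdag)-\R(x),0\}}{\|A(x-\xdag)\|}\in[0,\infty].
\]
By \eqref{eq:stab}, $L$ is finite whenever the restriction of $\R$ to $\Sigma$ has a subgradient at $\xdag$. It is zero exactly if $\xdag$ minimizes $\R$ on $\Sigma$.

The next assumption is not used in Theorem~\ref{thm:main}.

\begin{assumption}\label{ass:finite}
The functional $\R$ is finite on $\ell^1$.
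\end{assumption}

\begin{remark}\label{rem:cont}
A finite, convex and lower semi-continuous functional on a Banach space is locally Lipschitz continuous \cite[Chapter~I]{ET76}. Under Assumptions~\ref{ass:basic}(c) and~\ref{ass:finite}, $\R$ therefore has this property on $\ell^1$.
\end{remark}

Two examples indicate the range of Assumption~\ref{ass:basic}.

\begin{xmpl}
Let $Y=\ell^2$ and $(Ax)_i=(x_i-x_{i+1})/i$ (cf.\ \cite{FH15}). This operator is compact and injective. The partial sums of $A^*w$ are $w_n/n\to0$, so $\Range(A^*)$ contains no non-negative sequence except $0$. Take $\R(x)=\frac12\no x2^2+\frac12\langle\lambda,x\rangle^2$ with a positive sequence $\lambda\in\ell^2$, and a sparse $\xdag\ne0$ with non-negative entries. Then $\R$ is not separable, and both \eqref{eq:sc1} and \eqref{eq:sc2} fail.
\end{xmpl}

\begin{xmpl}
Let $\xdag=e^{(1)}$, and let $\R(x)=\no x2^2+1-\sqrt{1-x_1^2}$ for $|x_1|\le1$ and $\R(x)=\infty$ otherwise. For every injective $A$, Assumption~\ref{ass:basic} holds with $\partial\R(\xdag)=\emptyset$ and $L=\infty$.
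\end{xmpl}

We start from a refinement of the lower semi-continuity of $\no{\cdot}0$ shown in \cite[Lemma~2.1]{WLMC13}; compare also \cite[Section~3]{PH25}.

\begin{lemma}\label{lem:lsc}
Let Assumption~\ref{ass:basic}(c) hold and let $\sup_n\Omega(\xn)<\infty$. Then $(\xn)$ is bounded in $\ell^2$. If $\xn\rightharpoonup\bar x$, then $\Omega(\bar x)<\infty$, $\supp\bar x\subset\supp\xn$ for large $n$, and
\begin{equation}\label{eq:lsc}
\Omega(\xn)\ge\Omega(\bar x)+|\supp\xn\setminus\supp\bar x|-o(1).
\end{equation}
\end{lemma}

\begin{proof}
Boundedness follows from Assumption~\ref{ass:basic}(c). By componentwise convergence, each finite subset of $\supp\bar x$ lies in $\supp\xn$ for large $n$. Hence $\bar x$ is sparse, and eventually $\no{\xn}0=\no{\bar x}0+|\supp\xn\setminus\supp\bar x|$. Moreover, $\R(\bar x)\le\liminf_n\R(\xn)<\infty$, because $\R$ is convex and lower semi-continuous.
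\end{proof}

With Sections~\ref{se4} and~\ref{se5} in mind, we allow for the rest of this section that $A$ in \eqref{eq:Tik} is replaced by an operator $F:\mathcal D(F)\subset\ell^2\to Y$ which is \emph{weakly continuous}. By this we mean that $\mathcal D(F)$ is weakly sequentially closed and $F$ is weak-to-weak sequentially continuous. Every bounded linear operator qualifies. We put
\[
\Omega_*:=\inf\{\Omega(x):F(x)=y\},\qquad S:=\{x:F(x)=y,\ \Omega(x)=\Omega_*\}.
\]
By Lemma~\ref{lem:lsc} and the direct method, $\Phi_\alpha^\delta$ has minimizers as soon as $\Omega$ is finite somewhere on $\mathcal D(F)$, and $S\ne\emptyset$ if $\Omega_*<\infty$. In the latter case, comparison with an element of $S$ gives
\begin{equation}\label{eq:comp}
\frac1q\|F(\xad)-\yd\|^q+\alpha\,\Omega(\xad)\le\frac{\delta^q}q+\alpha\,\Omega_*.
\end{equation}
In terms of $\theta:=\delta^q/(q\alpha)$ this implies
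\begin{equation}\label{eq:apriori}
\Omega(\xad)\le\Omega_*+\theta,\qquad\|F(\xad)-\yd\|^q\le\delta^q+q\alpha\,\Omega_*.
\end{equation}

Fix $\alpha_0>0$, $0<\nu<1$ and $\tau>1$. A parameter $\alpha\in\{\nu^k\alpha_0:k=0,1,\dots\}$ and a minimizer $\xad$ obey the \emph{sequential discrepancy principle} (cf.\ \cite{AHM14}) if $\|F(\xad)-\yd\|\le\tau\delta$ and, unless $\alpha=\alpha_0$, some minimizer for the parameter $\alpha/\nu$ has a residual larger than $\tau\delta$. By \eqref{eq:apriori}, such a pair exists for every $\delta>0$.

\begin{lemma}\label{lem:supp}
Let Assumption~\ref{ass:basic}(c) hold, let $F$ be weakly continuous and let $\Omega_*<\infty$. Let $\xn$ be minimizers for parameters $\alpha_n$ and data with noise levels $\delta_n\to0$, and put $\theta_n:=\delta_n^q/(q\alpha_n)$. Suppose that either
\begin{itemize}
\item[(A)] $\alpha_n\to0$ and $\limsup_n\theta_n<1$, or
\item[(B)] $\alpha_n$ and $\xn$ obey the sequential discrepancy principle.
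\end{itemize}
Then there is a sparse solution $\bar x$ of $F(x)=y$ such that, along a subsequence,
\[
\supp\xn=\supp\bar x\qquad\text{and}\qquad\no{\xn-\bar x}1\to0.
\]
If $\theta_n\to0$, which is always true in case {\rm(B)}, then $\bar x\in S$.
\end{lemma}

\begin{proof}
Suppose that in case (B) we had $\theta_n\ge\theta_0>0$ along a subsequence. Then $\alpha_n\to0$ along it, so eventually there are minimizers $\hat x^{(n)}$ for $\alpha_n/\nu$ with residuals larger than $\tau\delta_n$. From \eqref{eq:comp} and \eqref{eq:apriori} we get
\[
\Omega(\hat x^{(n)})\le\Omega_*-\nu(\tau^q-1)\theta_0,\qquad F(\hat x^{(n)})\to y.
\]
By Lemma~\ref{lem:lsc}, a weak limit point is a solution with penalty below $\Omega_*$, which is impossible. Thus $\theta_n\to0$ in case (B).

In both cases we now have $F(\xn)\to y$, $\Omega(\xn)\le\Omega_*+\theta_n$ and $\limsup_n\theta_n<1$. A subsequence converges weakly to a solution $\bar x$, and \eqref{eq:lsc} yields
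\[
\bigl(\Omega(\bar x)-\Omega_*\bigr)+|\supp\xn\setminus\supp\bar x|\le\theta_n+o(1).
\]
Both terms on the left are non-negative. The second is an integer, so it vanishes for large $n$. Hence $\supp\xn=\supp\bar x$, and weak convergence in the finite-dimensional space $\Sigma(\bar x)$ is norm convergence. If $\theta_n\to0$, the first term vanishes as well.
\end{proof}

\section{Convergence rates and converse results}\label{se3}

Once the support is known, \eqref{eq:Tik} reduces to the finite-dimensional convex problem
\begin{equation}\label{eq:red}
\frac1q\|Ax-z\|^q+\alpha\R(x)\to\min,\qquad x\in\Sigma,
\end{equation}
with $z=\yd$. Under Assumption~\ref{ass:basic} it has a solution for every $z\in Y$. Let $u_\alpha$ be a solution for $z=y$, and put $r(\alpha):=\|Au_\alpha-y\|$.

\begin{lemma}\label{lem:red}
Under Assumption~\ref{ass:basic}, $r(\alpha)$ does not depend on the choice of $u_\alpha$, and
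\begin{equation}\label{eq:r}
r(\alpha)=o(\alpha^{1/q}),\qquad \frac{r(\alpha)^{q-1}}{\alpha}\to L\qquad\text{as }\alpha\to0.
\end{equation}
With $K_q:=4/(1-2^{1-q})$, every solution $u$ of \eqref{eq:red} satisfies
\begin{equation}\label{eq:res}
\|Au-z\|\le2r(\alpha)+K_q\|z-y\|.
\end{equation}
\end{lemma}

\begin{proof}
Write $\rho=\|Au-z\|$ and $r=\|Au_\alpha-y\|$. The misfit is convex and continuous, so the sum and chain rules for subdifferentials \cite[Chapter~I]{ET76} provide $w\in Y^*$ with $\|w\|=\rho^{q-1}$, $\langle w,z-Au\rangle=\rho^q$ and
\begin{equation}\label{eq:opt}
\alpha\bigl(\R(x)-\R(u)\bigr)\ge\langle w,A(x-u)\rangle\qquad\text{for all }x\in\Sigma.
\end{equation}
Let $w_\alpha$ be the corresponding element for $u_\alpha$. Testing each of the two inequalities with the other minimizer and adding, we find
\begin{equation}\label{eq:mono}
\langle w-w_\alpha,A(u-u_\alpha)\rangle\ge0.
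\end{equation}
Consequently,
\begin{align*}
(\rho^{q-1}-r^{q-1})(\rho-r)&\le\langle w-w_\alpha,(z-Au)-(y-Au_\alpha)\rangle\\
&\le(\rho^{q-1}+r^{q-1})\|z-y\|.
\end{align*}
For $z=y$ this shows $\rho=r$. If $\rho>2r$, it gives $(1-2^{1-q})\rho^q/2\le2\rho^{q-1}\|z-y\|$, and \eqref{eq:res} follows.

Applying \eqref{eq:opt} to $u_\alpha$ with $x=\xdag$, we obtain
\[
r(\alpha)^q\le\alpha\bigl(\R(\xdag)-\R(u_\alpha)\bigr).
\]
Thus $r(\alpha)\to0$, and $u_\alpha\to\xdag$ by \eqref{eq:stab}. By lower semi-continuity the right-hand side is then $o(\alpha)$. The same inequality shows $r(\alpha)^{q-1}\le\alpha L$. Conversely, for $x\in\Sigma\setminus\{\xdag\}$ with $\R(x)<\infty$, \eqref{eq:opt} gives
\[
\liminf_{\alpha\to0}\frac{r(\alpha)^{q-1}}\alpha\ge\liminf_{\alpha\to0}\frac{\R(u_\alpha)-\R(x)}{\|A(x-u_\alpha)\|}\ge\frac{\R(\xdag)-\R(x)}{\|A(x-\xdag)\|}.
\]
Taking the supremum over $x$ proves \eqref{eq:r}.
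\end{proof}

We can now state the main theorem. Let $E(\delta,\alpha)$ be the supremum of $\no{\xad-\xdag}1$ over all data with $\|\yd-y\|\le\delta$ and all minimizers.

\begin{thm}\label{thm:main}
Let Assumption~\ref{ass:basic} hold.
\begin{itemize}
\item[(i)] Under the sequential discrepancy principle we have, for all sufficiently small $\delta$ and all admissible data,
\[
\supp\xad=I\qquad\text{and}\qquad\no{\xad-\xdag}1\le\frac{\tau+1}j\,\delta.
\]
\item[(ii)] Let $\alpha=\alpha(\delta)\to0$ with $\limsup_{\delta\to0}\delta^q/(q\alpha)<1$. For all sufficiently small $\delta$, every minimizer has support $I$, and
\begin{equation}\label{eq:twosided}
\frac{r(\alpha)}{\|A\|}\le E(\delta,\alpha)\le\frac{2r(\alpha)+(K_q+1)\delta}j.
\end{equation}
Hence the linear rate holds if and only if $r(\alpha(\delta))=\OO(\delta)$. In particular:
\begin{itemize}
\item[--] it always holds for $\alpha=c\delta^q$ with $c>1/q$;
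\item[--] it holds for $\alpha\sim\delta^{q-1}$ if and only if $L<\infty$;
\item[--] the bound $\alpha=\OO(\delta^{q-1})$ is sufficient if $L<\infty$ and necessary if $L>0$.
\end{itemize}
\item[(iii)] If in {\rm(ii)} the space $Y$ is a Hilbert space and $r(\alpha(\delta))=o(\delta)$, then
\[
\limsup_{\delta\to0}\frac{E(\delta,\alpha(\delta))}\delta\le\frac1j.
\]
The condition on $r$ is satisfied for $\alpha=c\delta^q$ with $c>1/q$.
\end{itemize}
\end{thm}

\begin{proof}
If the assertion on the support in (i) or (ii) were false, there would be $\delta_n\to0$ and corresponding minimizers with $\supp\xn\ne I$ for all $n$. This contradicts Lemma~\ref{lem:supp}, because $\xdag$ is the only solution. The estimate in (i) now follows from \eqref{eq:stab} and $\|A(\xad-\xdag)\|\le(\tau+1)\delta$.

In (ii), every $x\in\Sigma$ satisfies $\no x0\le|I|=\no{\xad}0$, so $\xad$ solves \eqref{eq:red} with $z=\yd$. The upper bound in \eqref{eq:twosided} is a consequence of \eqref{eq:res} and \eqref{eq:stab}. For the lower bound take $\yd=y$, which gives $r(\alpha)=\|A(\xad-\xdag)\|\le\|A\|\,\no{\xad-\xdag}1$. The three special cases and the last sentence of (iii) are read off from \eqref{eq:r}.

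For (iii), put $a=A(\xad-\xdag)$ and $v=\yd-A\xad=(\yd-y)-a$. By \eqref{eq:res} we have $\|a\|,\|v\|\le C\delta$ with $C$ independent of the data. The element in \eqref{eq:opt} is $w=\|v\|^{q-2}v$ (zero if $v=0$). Since $\|w_\alpha\|=o(\delta^{q-1})$ and $\|Au_\alpha-y\|=o(\delta)$, inequality \eqref{eq:mono} gives $\langle w,a\rangle\ge-o(\delta^q)$ uniformly in the data. Fix $\varepsilon>0$. If $\|a\|\ge(1+\varepsilon)\delta$, then $\|v\|\ge\varepsilon\delta$ and $\langle v,a\rangle\le\|a\|(\delta-\|a\|)\le-\varepsilon\delta^2$, whence
\[
\langle w,a\rangle\le-\varepsilon\min\{\varepsilon^{q-2},C^{q-2}\}\,\delta^q.
\]
This is impossible for small $\delta$. Thus $\|a\|<(1+\varepsilon)\delta$, and \eqref{eq:stab} finishes the proof.
\end{proof}

\begin{remark}
Both Theorem~1 and Theorem~2 of \cite{WLHC19} work with a subgradient of $\R$ at $\xdag$, so that $L<\infty$. The former is therefore contained in Theorem~\ref{thm:main}, and the sublinear rate of the latter improves to the linear one.
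\end{remark}

\begin{remark}
The constant $1/j$ in (iii) is optimal, even among methods that know $I$. Choose $h\in\Sigma$ with $\|Ah\|=1$ and $\no h1=1/j$, and let $T_\delta:Y\to\ell^1$, $\delta>0$, be arbitrary maps. We claim that
\[
\limsup_{\delta\to0}\ \frac1\delta\sup\bigl\{\no{T_\delta(z)-(\xdag+th)}1:\|z-A(\xdag+th)\|\le\delta\bigr\}<\frac1j
\]
holds for at most countably many $t\in\mathbb R$. Otherwise there is an $n$ such that, for uncountably many $t$, the supremum is less than $\delta/j$ for all $\delta\le1/n$. Two of these values satisfy $0<\delta:=|t_1-t_2|/2\le1/n$, and the usual two-point argument applies. The datum $z=A(\xdag+\frac{t_1+t_2}2h)$ is admissible for both, so $T_\delta(z)$ is at distance less than $\delta/j$ from two points which are $2\delta/j$ apart. This is impossible.
\end{remark}

We turn to parameters below $\delta^q/q$. Their effect depends on the number
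\[
s(A):=\min\bigl\{k\ge1:\ \inf\{\|Ah\|:\no h0\le k,\ \no h1=1\}=0\bigr\},
\]
where $\min\emptyset=\infty$. We have $s(A)=1$ if and only if $\inf_i\|Ae^{(i)}\|=0$, which is the case for every compact operator. For the operators considered in \cite{PH25} we have $s(A)=\infty$.

\begin{thm}\label{thm:threshold}
Let Assumption~\ref{ass:basic} hold.
\begin{itemize}
\item[(i)] The choice $\alpha=c\delta^q$ gives the linear rate for every $c>1/(q\,s(A))$.
\item[(ii)] Let $s(A)=1$ and let Assumption~\ref{ass:finite} hold. If $\delta_n\to0$ and $\liminf_n\delta_n^q/(q\alpha_n)>1$, then $E(\delta_n,\alpha_n)/\delta_n\to\infty$. In particular, the linear rate fails for $\alpha=c\delta^q$ with $c<1/q$.
\end{itemize}
\end{thm}

\begin{proof}
(i) Here $\theta=1/(qc)$ is constant, and $k:=\lfloor\theta\rfloor<s(A)$. We claim that
\[
j_k:=\inf\{\|Ah\|:|\supp h\setminus I|\le k,\ \no h1=1\}>0.
\]
We have $j_0=j$. If $k\ge1$ and $j_k=0$, a minimizing sequence tends weakly to zero in $\ell^2$ by injectivity, so its components in $I$ tend to zero. Deleting them leaves vectors with at most $k$ non-zero entries, whose $\ell^1$-norms tend to $1$ and whose images tend to $0$. This contradicts $k<s(A)$.

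Let $\xn$ be minimizers for arbitrary data with noise levels $\delta_n\to0$. By \eqref{eq:apriori},
\[
\Omega(\xn)\le\Omega(\xdag)+\theta,\qquad\|A(\xn-\xdag)\|\le C\delta_n,
\]
where $C=1+(1+qc\,\Omega(\xdag))^{1/q}$. Hence $\xn\rightharpoonup\xdag$, and \eqref{eq:lsc} gives $|\supp\xn\setminus I|\le k$ for large $n$. We conclude that $\no{\xn-\xdag}1\le C\delta_n/j_k$ for large $n$.

(ii) Suppose that $E(\delta_n,\alpha_n)\le C\delta_n$ along a subsequence. Choose $i\notin I$ with $\|Ae^{(i)}\|<1/C$. Let $u\in\Sigma$ minimize $\|A(e^{(i)}-u)\|$, and put $g:=(e^{(i)}-u)/\|A(e^{(i)}-u)\|$. Then
\[
\|Ag\|=\dist(Ag,A\Sigma)=1,\qquad g_i>C.
\]
Let $\xn=\xdag+\delta_n\zn$ be a minimizer for the data $y+\delta_nAg$. Since $\no{\zn}1\le C$, we have $\no{\xn}0=|I|+k_n$ for large $n$, where $k_n:=|\supp\zn\setminus I|$. The competitor $\xdag+\delta_ng$ has residual zero and at most $|I|+1$ non-zero entries. Comparing the two values of the Tikhonov functional, dividing by $\alpha_n$ and using Remark~\ref{rem:cont}, we find
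\[
\frac{\delta_n^q}{q\alpha_n}\,\|A(\zn-g)\|^q+k_n\le1+o(1).
\]
If $k_n=0$, then $\|A(\zn-g)\|\ge1$, which violates this inequality for large $n$. So $k_n\ge1$ eventually, and therefore $A(\zn-g)\to0$. By injectivity $\zn\rightharpoonup g$, which leads to the contradiction $g_i\le C$.
\end{proof}

It remains to examine the hypothesis of sparsity. To cover all parameter choices at once, including those that use $\xdag$, we consider
\[
E_*(\delta):=\sup_{\|\yd-y\|\le\delta}\ \inf\bigl\{\no{\xad-\xdag}1:\ \alpha>0,\ \xad\text{ minimizes }\Phi_\alpha^\delta\bigr\},\qquad y=A\xdag.
\]
If $\xdag\notin\ell^1$, this quantity is infinite, so only $\xdag\in\ell^1$ is of interest.

\begin{thm}\label{thm:converse}
Let $\R$ satisfy Assumptions~\ref{ass:basic}(c) and~\ref{ass:finite}, and let $0\ne\xdag\in\ell^1$. The following statements are equivalent.
\begin{itemize}
\item[(a)] $\xdag$ is sparse.
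\item[(b)] $E_*(\delta)=\OO(\delta)$ for every Banach space $Y$ and every injective $A:\ell^2\to Y$.
\item[(c)] $E_*(\delta)=\OO(\delta)$ for some injective $A$ which is compact or maps into a Hilbert space.
\item[(d)] $E_*(\delta)\to0$ for every compact injective $A:\ell^2\to\ell^2$ satisfying \eqref{eq:sc1}.
\end{itemize}
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} shows that (a) implies (b), and (b) implies (c) and (d). We now assume that $J:=\supp\xdag$ is infinite and disprove (c) and (d). Let $P_m$ be the projection onto the first $m$ coordinates and $Q_m:=\mathrm{Id}-P_m$.

\smallskip
\emph{Failure of {\rm(c)}.} Suppose that $E_*(\delta)<C\delta$ for small $\delta$. A sum $v$ of $k$ distinct unit vectors satisfies $\no v1/\|Av\|\ge\sqrt k/\|A\|$. We can therefore find a sparse $g$ with
\[
\supp g\subset J,\qquad\|Ag\|=1,\qquad\no g1>C.
\]
Let $n\to\infty$ within $J$, and consider the noise levels $\delta_n:=|\xdag_n|/(2C)$ and the data $y+\delta_nAg$. There are parameters $\alpha_n$ and minimizers $\xn=\xdag+\delta_n\zn$ with $\no{\zn}1\le C$. Passing to a subsequence, we have $\zn\rightharpoonup z$ in $\ell^2$ with $\no z1\le C$.

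We first bound $\alpha_n$. The $n$-th component of $\xn$ has modulus between $C\delta_n$ and $3C\delta_n$. Setting it to zero lowers the $\ell^0$-term by one and gives a vector within $\ell^1$-distance $4C\delta_n$ of $\xdag$. By minimality and Remark~\ref{rem:cont},
\[
\alpha_n\,(1-o(1))\le\frac{\delta_n^q}q\,(1+4C\|A\|)^q,\qquad\text{so that}\qquad\alpha_n=\OO(\delta_n^q).
\]
Next fix $m\ge\max\supp g$ and put $\tilde x^{(n)}:=\xdag+\delta_n(g+Q_m\zn)$. This vector agrees with $\xn$ beyond the index $m$. Up to that index its support lies in $J\cap[1,m]$, which is contained in $\supp\xn$ for large $n$. Hence $\no{\tilde x^{(n)}}0\le\no{\xn}0$. Since $\alpha_n(\R(\tilde x^{(n)})-\R(\xn))=o(\delta_n^q)$, minimality of $\xn$ gives
\[
\|A(\zn-g)\|^q\le\|AQ_m\zn\|^q+o(1).
\]
With $b_n:=A(\zn-z)\rightharpoonup0$ and $P_m(\zn-z)\to0$, this becomes
\[
\|A(z-g)+b_n\|\le\|AQ_mz+b_n\|+o(1).
\]
If $A$ is compact, then $b_n\to0$. If $Y$ is a Hilbert space, we square both sides and cancel $\|b_n\|^2$. In either case $\|A(z-g)\|\le\|AQ_mz\|$. Letting $m\to\infty$ yields $z=g$, contrary to $\no z1\le C<\no g1$.

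\smallskip
\emph{Failure of {\rm(d)}.} We construct an operator for which one spurious component imitates an entire tail of $\xdag$. By Remark~\ref{rem:cont} there are $t>0$ and $B\in\IN$ such that $\R\le B$ on the $\ell^1$-ball of radius $2t$ around $\xdag$. Choose indices $n_1<m_1<n_2<m_2<\cdots$ with $m_k\in J$ and $\sum_k\no{Q_{n_k}\xdag}1\le t/2$, and define
\[
Gg:=g-\frac1t\sum_{k=1}^\infty g_{n_k}\,Q_{n_k}\xdag.
\]
In components,
\begin{equation}\label{eq:G}
(Gg)_i=g_i-\frac{\xdag_i}t\sum_{k:\,n_k<i}g_{n_k}.
\end{equation}
Since $\no{g-Gg}1\le\frac12\no g\infty$, the operator $G$ is invertible on $\ell^1$ and on $\ell^2$, with $\|G^{-1}\|\le2$ on both spaces. The numbers
\[
\mu_N:=\min_{1\le l\le N+1}\frac{|\xdag_{m_l}|}{2m_l}
\]
are positive and non-increasing in $N$. Let $D$ be the diagonal operator with entries
\[
d_{n_k}:=\min\{1/n_k,\ \mu_{n_{k+1}+B}/t\},\qquad d_i:=1/i\quad\text{for all other }i.
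\]
Then $A:=DG^{-1}$ is compact and injective. For $x=Gg$ we have $g_i=(Ax)_i/d_i$, so by \eqref{eq:G} each $x_i$ is a fixed finite linear combination of components of $Ax$. Thus \eqref{eq:sc1} holds.

The vectors $u^{(k)}:=P_{n_k}\xdag+te^{(n_k)}$ satisfy $u^{(k)}-\xdag=G(te^{(n_k)})$ and $\no{u^{(k)}-\xdag}1\le2t$. Therefore
\begin{equation}\label{eq:uk}
\|Au^{(k)}-y\|=t\,d_{n_k}\le\mu_{n_{k+1}+B},\qquad\Omega(u^{(k)})\le n_k+B.
\end{equation}
Let $x$ be a minimizer for the exact data $y$ and any $\alpha>0$, and put $N:=\no x0$. One of the indices $m_1,\dots,m_{N+1}$, say $i$, satisfies $x_i=0$. If $N\le n_1+B$, it follows that $\no{x-\xdag}1\ge|\xdag_i|\ge\mu_{n_1+B}$.

Otherwise choose $k$ with $n_k+B<N\le n_{k+1}+B$, and suppose that $\no{x-\xdag}1\le t/4$. Then $g:=G^{-1}(x-\xdag)$ satisfies $\no g1\le t/2$. From $(Gg)_i=-\xdag_i$ and \eqref{eq:G} we infer $|g_i|\ge|\xdag_i|/2$. Together with \eqref{eq:uk} this gives
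\[
\|Ax-y\|=\|Dg\|\ge\frac{|\xdag_i|}{2i}\ge\mu_N\ge\|Au^{(k)}-y\|,\qquad\Omega(x)\ge N>\Omega(u^{(k)}),
\]
which contradicts the minimality of $x$. Exact data are admissible for every noise level, and so $E_*(\delta)\ge\min\{t/4,\mu_{n_1+B}\}>0$ for all $\delta>0$.
\end{proof}

\section{The special case $\R(x)=\frac\eta p\|x\|_{\ell^p}^p$}\label{se4}

Throughout this section $\R(x)=\frac\eta p\no xp^p$ with $\eta>0$ and $1\le p\le2$. Assumptions~\ref{ass:basic}(c) and~\ref{ass:finite} hold, and in the setting of Assumption~\ref{ass:basic} we have $0<L<\infty$. For compact injective $A$, Theorems~\ref{thm:main} and~\ref{thm:threshold} thus decide all rules $\alpha=c\delta^\gamma$ with $c,\gamma>0$, except the single rule $\alpha=\delta^q/q$. The linear rate holds if $q-1\le\gamma<q$, or if $\gamma=q$ and $c>1/q$. It fails if $\gamma\notin[q-1,q]$, or if $\gamma=q$ and $c<1/q$.

For these penalties we can also dispense with injectivity. Recall that $S$ is the set of $\Omega$-minimizing solutions.

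\begin{thm}\label{thm:noninj}
Let $A:\ell^2\to Y$ be any bounded linear operator, and let $Ax=y$ have a sparse solution. Choose $\alpha$ by the sequential discrepancy principle, or a priori with $\delta^q/\alpha\to0$ and $\alpha=\OO(\delta^{q-1})$. Then, uniformly over the admissible data and the minimizers,
\[
\inf_{\bar x\in S}\no{\xad-\bar x}1=\OO(\delta)\qquad\text{as }\delta\to0.
\]
\end{thm}

\begin{proof}
Otherwise there are $\delta_n\to0$ and corresponding minimizers $\xn$ whose distance to $S$, divided by $\delta_n$, tends to infinity. By Lemma~\ref{lem:supp} we may assume that $\xn\to\bar x\in S$ and $\supp\xn=\supp\bar x$. Then $\bar x\ne0$, since otherwise $\xn=\bar x$. We claim that
\begin{equation}\label{eq:local}
\no{\xn-\bar x}1\le C\,\|A\xn-y\|\qquad\text{for large }n.
\end{equation}
Let $\mathcal N:=\ker A\cap\Sigma(\bar x)$. Adding an element of $\mathcal N$ to $\xn$ or to $\bar x$ leaves the image unchanged and does not increase the $\ell^0$-term. Hence $\xn$ minimizes $\R$ on $\xn+\mathcal N$, and $\bar x$ minimizes $\R$ on $\bar x+\mathcal N$.

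Let $p>1$. On a small ball around $\bar x$ in $\Sigma(\bar x)$, the functional $\R$ is twice continuously differentiable, and the eigenvalues of its Hessian lie in some interval $[\mu,M]$ with $\mu>0$. Decompose $h:=\xn-\bar x$ orthogonally as $h'+h''$ with $h'\in\mathcal N$ and $h''\perp\mathcal N$. The gradients $\nabla\R(\xn)$ and $\nabla\R(\bar x)$, taken in $\Sigma(\bar x)$, are both orthogonal to $\mathcal N$. Therefore
\[
\mu\no h2^2\le\langle\nabla\R(\xn)-\nabla\R(\bar x),h''\rangle\le M\no h2\no{h''}2.
\]
Since $Ah=Ah''$ and $A$ is bounded below on the orthogonal complement of $\mathcal N$ in the finite-dimensional space $\Sigma(\bar x)$, this proves \eqref{eq:local}.

For $p=1$ we show that $\mathcal N=\{0\}$, which again gives \eqref{eq:local}. If $0\ne h\in\mathcal N$, let $t_0$ be a number of least modulus for which $\bar x+t_0h$ has smaller support than $\bar x$. The function $t\mapsto\R(\bar x+th)$ is affine for $|t|\le|t_0|$ and minimal at $0$, so it is constant there. We arrive at the contradiction $\Omega(\bar x+t_0h)\le\Omega_*-1$.

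Let $\rho_n$ be the norm of the residual of $\xn$. Under the discrepancy principle, $\rho_n\le\tau\delta_n$. For the a priori choice we use $\no{\xn}0=\no{\bar x}0$, Remark~\ref{rem:cont} and \eqref{eq:local} in \eqref{eq:comp} to obtain
\[
\rho_n^q\le\delta_n^q+q\alpha_n\bigl(\R(\bar x)-\R(\xn)\bigr)\le\delta_n^q+C'\delta_n^{q-1}(\rho_n+\delta_n).
\]
As $q>1$, this also gives $\rho_n=\OO(\delta_n)$. Now \eqref{eq:local} yields $\no{\xn-\bar x}1=\OO(\delta_n)$, contrary to the choice of the sequence.
\end{proof}

\begin{remark}\label{rem:onset}
For $p=2$ and under Assumption~\ref{ass:basic}, the onset of support recovery can be made explicit. Put
\[
\varrho:=\sqrt{\frac{2\Omega(\xdag)+1}\eta},\qquad\varepsilon:=\min\Bigl\{\frac12\min_{i\in I}|\xdag_i|,\ \frac1{4\eta\no{\xdag}1}\Bigr\}.
\]
As $\Range(A^*)$ is dense, there are $\omega_i\in Y^*$ with $\no{e^{(i)}-A^*\omega_i}2\le\varepsilon/(4\varrho)$ for $i\in I$. Let $W:=\max_{i\in I}\|\omega_i\|$. Then $\supp\xad=I$ whenever
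\[
\delta^q\le\frac{q\alpha}2\qquad\text{and}\qquad4W\bigl(q\alpha(1+\Omega(\xdag))\bigr)^{1/q}\le\varepsilon.
\]
Indeed, by \eqref{eq:apriori} the error $h=\xad-\xdag$ satisfies $\no h2\le2\varrho$ and $W\|Ah\|\le\varepsilon/2$, so $|h_i|\le\varepsilon$ for $i\in I$. Hence $I\subset\supp\xad$ and $\R(\xad)-\R(\xdag)\ge\eta\langle\xdag,h\rangle\ge-1/4$. A second use of \eqref{eq:apriori} gives $|\supp\xad\setminus I|\le3/4$.
\end{remark}

\section{Examples and extended discussion}\label{se5}

\subsection{A diagonal example}
Below the threshold of Theorem~\ref{thm:threshold}, convergence itself can be lost. Let $Y=\ell^2$ and $Ae^{(i)}=\sigma_ie^{(i)}$ with $0<\sigma_i\to0$. Let $\xdag$ be sparse, $q=2$, $\R=\frac\eta2\no\cdot2^2$ and $\alpha=\delta^2/(2\theta)$ with a fixed $\theta>1$. For $i\notin I$ and $\yd=y+\delta e^{(i)}$, the $i$-th component of $\xad$ minimizes
\[
t\mapsto\frac12(\sigma_it-\delta)^2+\alpha\Bigl(\mathbf 1_{t\ne0}+\frac\eta2t^2\Bigr).
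\]
If $\alpha\eta<(\theta-1)\sigma_i^2$, the minimizer is $t=\sigma_i\delta/(\sigma_i^2+\alpha\eta)$. For the noise levels $\delta_i:=\sigma_i\sqrt{\theta(\theta-1)/\eta}\to0$ we have $\alpha\eta=(\theta-1)\sigma_i^2/2$, and thus
\[
E(\delta_i,\alpha(\delta_i))\ge\frac2{\theta+1}\sqrt{\frac{\theta(\theta-1)}\eta}.
\]
So the rule $\alpha=c\delta^2$ does not converge for $c<1/2$, while for $c>1/2$ it converges linearly with the optimal constant.

\subsection{Nonlinear equations}
The method was also tested numerically on a nonlinear equation in \cite[Section~5.1.2]{WLHC19}. Lemma~\ref{lem:supp} yields a rate for such equations without source or tangential cone conditions.

\begin{thm}\label{thm:nonlinear}
Let $\R$ satisfy Assumptions~\ref{ass:basic}(c) and~\ref{ass:finite}, let $F$ be weakly continuous, and let $F(x)=y$ have a sparse solution. Suppose that for each $\bar x\in S$ there is an injective linear map $F'_{\bar x}:\Sigma(\bar x)\to Y$ with
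\[
F(x)-y-F'_{\bar x}(x-\bar x)=o(\no{x-\bar x}1)\qquad\text{as }x\to\bar x\text{ in }\Sigma(\bar x)\cap\mathcal D(F).
\]
Then the conclusion of Theorem~\ref{thm:noninj} holds for $F$, with the same parameter choices.
\end{thm}

\begin{proof}
Argue by contradiction and select $\xn\to\bar x\in S$ with $\supp\xn=\supp\bar x$, as in the proof of Theorem~\ref{thm:noninj}. The map $F'_{\bar x}$ is bounded below on the finite-dimensional space $\Sigma(\bar x)$, so \eqref{eq:local} holds with $F(\xn)$ in place of $A\xn$. The last paragraph of that proof uses only \eqref{eq:local}, \eqref{eq:comp} and Remark~\ref{rem:cont}, and it applies unchanged.
\end{proof}

The theorem covers the Hammerstein operator $F(x)(s)=\int_0^sx(t)^2\,dt$ of \cite{WLHC19}, considered on the span of finitely many Haar functions with values in $L^2(0,1)$, if the exact function is non-zero almost everywhere. All solutions then have the same modulus, so the derivative $h\mapsto2\int_0^{s}\bar x(t)h(t)\,dt$ is injective at each of them. The sign ambiguity of the solution causes no difficulty.

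\subsection{Extended discussion}
Theorem~\ref{thm:main} answers the question from \cite[Section~5.2]{WLHC19}. For $\alpha=c\delta^q$ with $c>1/q$, the regularized solutions eventually lie in the stability set $\Sigma(\xdag)$, although this set is unknown. Range properties of $A^*$ enter the bound in Remark~\ref{rem:onset} on how early this happens, but they do not affect the rate.

Theorem~\ref{thm:converse} marks a difference from $\ell^1$-regularization, which converges for every injective $A:\ell^2\to Y$ and every $\xdag\in\ell^1$ \cite{FG18}. For the method \eqref{eq:Tik}, such a guarantee is available exactly for the sparse solutions.

Our results concern global minimizers and worst-case deterministic noise, and the noise level below which they apply depends on $\xdag$. We make no claim about the borderline rule $\alpha=\delta^q/q$ when $s(A)=1$, about the exact threshold when $1<s(A)<\infty$, or about the necessity of sparsity for a given non-compact operator into a non-Hilbert space.

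\end{document}
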